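# A Short Convergence Proof for Zeroth-Order Feedback Optimization in Cooperative Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tang, Ren and Li proved a convergence rate for their zeroth-order feedback optimization (ZFO) algorithm with smooth nonconvex costs and bounded communication delays. We give a short, self-contained proof of their theorem, with the same parameters and no loss in any constant. Each update is compared with the gradient at one past iterate, chosen to precede every perturbation that the update uses. A single path length then controls all errors caused by delay. The proof also shows that the network factor $\bar b\sqrt n$ in the sample complexity can be replaced by the maximum delay $B$, which is never larger and can be smaller by a factor of order $\sqrt n$.**

## I. Introduction

This paper concerns $n$ agents that jointly solve

$$\min_{x^i\in\mathbb R^{d_i}}\ f(x^1,\ldots,x^n)=\frac1n\sum_{j=1}^n f_j(x^1,\ldots,x^n). \tag{1}$$

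Agent $i$ chooses the block $x^i$ and measures values of $f_i$. It has no gradients, and the measurements of other agents reach it late, through a network. For this setting, Tang, Ren and Li [1] introduced the ZFO algorithm. They showed that $O(\bar b\sqrt n\,d/\epsilon^2)$ iterations bring the average expected squared gradient norm below $\epsilon$, where $d$ is the total dimension and $\bar b$ is the root mean square of the pairwise delay bounds.

The difficulty is that the update at time $t$ combines up to $n^2$ estimates of varying age. The current iterate $x(t)$ already depends on the randomness in these estimates, so one cannot condition on $x(t)$ and replace them by their means.

### A. Our Contributions

First, we give a simpler proof of [1, Theorem 1]. The original proof moves the gradient from $x(t)$ back to each time stamp, takes expectations there, and moves it forward again. This produces four error terms and takes six lemmas, one of which relies on Gaussian concentration.

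We use the single vector $\nabla f(x(t-B))$, where $B$ bounds all delays. We do not move it forward again, because shifting the final sum by $B$ indices only costs boundary terms. Treating every delay as the largest one may look wasteful, but the triangle inequality in the graph gives $B\le\bar b\sqrt n$, so the stated bound is preserved. The whole proof consists of two elementary lemmas and one descent estimate. It uses no concentration inequality and quotes no result on gradient estimators or smoothed functions.

Second, the same proof gives the sample complexity $O(Bd/\epsilon^2)$. Whether the dependence on the network could be improved was asked in [1, Section IV].

### B. Related Work

*a) Analyses of ZFO:* The journal version [2] of [1] adds convex and noisy settings, and keeps the complexity $\bar b\sqrt n\,d/\epsilon^2$ in the case considered here. Zheng, Javidi and Touri [3] treat diminishing step sizes under a uniform delay bound $B$. Their proof follows the decomposition of [1], also in six lemmas, and for constant steps its leading delay term carries the factor $B\sqrt n$. Behmandpoor, Moonen and Patrinos [4] study an asynchronous variant with a different estimator and oracle.

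*b) Two-point estimators:* The formula for the mean of the estimator is from Nesterov and Spokoiny [5]. Shamir [6] bounded the second moment of the symmetric estimator through a fourth moment and concentration of measure, and [1] adapts that argument. We obtain the fourth moment from the Gaussian rotation argument of Maurey and Pisier [7], applied along a half turn from $z$ to $-z$. The resulting bound is not new, and a smaller constant is stated in [3].

*c) Dependent and delayed noise:* Stepping back a fixed number of iterations to weaken dependence is a standard device for Markovian data; see Duchi et al. [8]. Treating delay as a perturbation of the iterate is also standard; see Mania et al. [9]. Our use of Young's inequality, the telescoping sum and the bound on the first $B$ steps follow [1].

### Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For $v\in\mathbb R^d$, the block of agent $i$ is $v^i$ and the $k$th scalar coordinate is $v_k$. The $i$th block of $\nabla h$ is $\nabla^i h$.

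## II. Problem Formulation

The model is that of [1]. In (1), let $d=\sum_i d_i\ge n$ and $x=(x^1,\ldots,x^n)\in\mathbb R^d$. Information is restricted in two ways.

1) **Function values only.** When the joint action $x$ is played, agent $j$ observes the exact value $f_j(x)$.

2) **Communication between neighbors.** Messages travel along the edges of a connected undirected graph on $\{1,\ldots,n\}$. The graph distance between $i$ and $j$ is $b_{ij}$.

## III. Algorithm

### A. Preliminaries on Zeroth-Order Gradient Estimators

Fix a smoothing radius $u>0$. At time $t$, each agent draws its own block of a fresh vector $z(t)\sim\mathcal N(0,I_d)$. The agents play $x(t)+uz(t)$ and $x(t)-uz(t)$, after which agent $j$ knows

$$D_j(t)=\frac{f_j(x(t)+uz(t))-f_j(x(t)-uz(t))}{2u}.$$

The vector $D_j(t)z^i(t)$ serves as an estimate of $\nabla^i f_j(x(t))$.

### B. The ZFO Algorithm

The scalars $D_j(t)$ are relayed through the graph with their time stamps. Let $\tau_j^i(t)\le t$ be the stamp of the value from agent $j$ that agent $i$ holds at time $t$, with $\tau_j^i(t)=-1$ if it holds none. Given $x(0)=x_0$ and a step size $\eta>0$, Algorithm 1 of [1] performs, for $t=0,\ldots,T-1$,

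$$g^i(t)=\frac1n\sum_{j:\,\tau_j^i(t)\ge0}D_j(\tau_j^i(t))\,z^i(\tau_j^i(t)),\qquad x(t+1)=x(t)-\eta\,g(t). \tag{2}$$

No further detail of the relay protocol is needed.

The delays may be random, but they do not react to the perturbations. Precisely, $z(t)$ has law $\mathcal N(0,I_d)$ conditionally on $x(0),\ldots,x(t)$ and all time stamps of the run. This is the convention used in [1, proof of Lemma 6]. It holds whenever the delays are deterministic or independent of the perturbations.

## IV. Convergence Analysis

The assumptions are those of [1].

**Assumption 1.** Every $f_j$ is $G$-Lipschitz and has an $L$-Lipschitz gradient, and $f^*:=\inf_x f(x)>-\infty$.

**Assumption 2.** For some integer $\Delta\ge0$, we have $t-\tau_j^i(t)\le b_{ij}+\Delta$ for all $i,j$ and all $t>0$.

Define

$$\bar b=\Big(\frac1{n^2}\sum_{i,j}(b_{ij}+\Delta)^2\Big)^{1/2},\qquad B=\max_{i,j}b_{ij}+\Delta .$$

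We take $B\ge1$. The only other case is $n=1$, $\Delta=0$, where $\bar b=0$ and the step size of [1] is undefined.

**Theorem 1** (Main result)**.** *Suppose Assumptions 1 and 2 hold. Let $T>B$ and $N=T-B+1$. Let $K=\bar b\sqrt n$, or more generally let $K$ be any number with $K\ge B$. For $\alpha_\eta,\alpha_u>0$, set*

$$\eta=\frac{\alpha_\eta}{L\sqrt{KdN}},\qquad u^2=\alpha_u^2\frac{G^2}{L^2}\sqrt{\frac{K}{Nd}}. \tag{3}$$

*Then*

$$\frac1N\sum_{t=B}^T\mathbb E\|\nabla f(x(t))\|^2\le G^2\left(\frac{6L(f(x_0)-f^*)}{5\alpha_\eta G^2}+30\alpha_\eta+2\alpha_u^2\right)\sqrt{\frac{Kd}{N}}+\frac{6\sqrt d\,BG^2}{N}. \tag{4}$$

Taking $K=B$ gives the following.

**Corollary 1** (Sample complexity)**.** *For $0<\epsilon\le1$, the left side of (4) can be made at most $\epsilon$ with*

$$T=O\!\left(\frac{Bd}{\epsilon^2}\right)$$

*iterations. The implied constant depends only on $G$, $L(f(x_0)-f^*)$, $\alpha_\eta$ and $\alpha_u$.*

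Appendix I contains the complete proof of Theorem 1. We add three comments.

1) **Relation to the original statement.** Theorem 1 of [1] is the case $K=\bar b\sqrt n$ and $\alpha_\eta\le1$, with the larger constant $12\sqrt3$ in place of $6$ in the last term of (4).

2) **Dependence on the network.** Let $\Delta=0$. A complete graph has $B=1$ and $\bar b\sqrt n=\sqrt{n-1}$. A path has $B=n-1$ and $\bar b\sqrt n=\sqrt{n(n^2-1)/6}$. In both cases Corollary 1 improves the complexity bound of [1] by a factor of order $\sqrt n$.

3) **Role of the graph.** The graph is used only to check that $\bar b\sqrt n\ge B$. For $K\ge B$, the bound (4) holds under any relay scheme whose delays are at most $B$ and satisfy the convention of Section III-B.

## V. Conclusion

Comparing each ZFO update with the gradient $B$ steps earlier gives a short proof of the theorem of Tang, Ren and Li, together with a better dependence on the network. We have not addressed noisy observations, or whether the product $Bd$ in Corollary 1 is optimal.

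## Appendix I: Proof of Theorem 1

The first lemma gives the mean and second moment of one estimate.

**Lemma 1.** *Let $h:\mathbb R^d\to\mathbb R$ be continuously differentiable with $\|\nabla h\|\le G$, and let $z,w\sim\mathcal N(0,I_d)$ be independent. For fixed $x\in\mathbb R^d$ and $u>0$, put $D=\frac{h(x+uz)-h(x-uz)}{2u}$. Then*

$$\mathbb E[Dz]=\mathbb E[\nabla h(x+uw)],\qquad \mathbb E[D^2z_k^2]\le9G^2\quad(k=1,\ldots,d).$$

*Proof.* By the symmetry $z\mapsto-z$ and integration by parts against the Gaussian density,

$$\mathbb E[Dz]=u^{-1}\mathbb E[h(x+uz)z]=\mathbb E[\nabla h(x+uz)].$$

This is the first claim, since $w$ and $z$ have the same law.

The curve $\gamma(\theta)=z\cos\theta+w\sin\theta$, $0\le\theta\le\pi$, runs from $z$ to $-z$. Hence

$$D=-\frac12\int_0^\pi\xi_\theta\,d\theta,\qquad \xi_\theta=\langle\nabla h(x+u\gamma(\theta)),\gamma'(\theta)\rangle .$$

For each $\theta$, the pair $(\gamma(\theta),\gamma'(\theta))$ is a rotation of $(z,w)$, so it consists of two independent standard Gaussian vectors. Given $\gamma(\theta)$, the variable $\xi_\theta$ is therefore a centered Gaussian of variance at most $G^2$, and so $\mathbb E[\xi_\theta^4]\le3G^4$. Applying Cauchy–Schwarz to the integral and then to the expectation,

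$$\mathbb E[D^2z_k^2]\le\frac\pi4\int_0^\pi\sqrt{\mathbb E[\xi_\theta^4]\,\mathbb E[z_k^4]}\;d\theta\le\frac{3\pi^2}{4}G^2\le9G^2.\qquad\square$$

The second lemma shows that the choice $K=\bar b\sqrt n$ satisfies $K\ge B$.

**Lemma 2.** $B\le\bar b\sqrt n$.

*Proof.* Equality holds for $n=1$. For $n\ge2$, put $c_{ij}=b_{ij}+\Delta$ and choose $p\ne q$ with $c_{pq}=B$. For each $k\notin\{p,q\}$, the triangle inequality and symmetry give

$$B^2\le(c_{pk}+c_{kq})^2\le c_{pk}^2+c_{kp}^2+c_{qk}^2+c_{kq}^2 .$$

Add these $n-2$ inequalities to $2B^2=c_{pq}^2+c_{qp}^2$. No ordered pair of indices occurs twice on the right, so $nB^2\le\sum_{i,j}c_{ij}^2=n^2\bar b^2$. $\square$

*Proof of Theorem 1.* By conditioning on the time stamps, we may assume that they are deterministic and that each $z(s)$ is independent of $(x(0),\ldots,x(s))$. By (2), every coordinate of $g(s)$ is an average of $n$ terms, some possibly zero. Each term has second moment at most $9G^2$ by Lemma 1. Thus

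$$\mathbb E\|g(s)\|^2\le9G^2d\qquad(0\le s<T). \tag{5}$$

Fix $t$ with $B\le t<T$, and set

$$y=x(t-B),\qquad v=\nabla f(y),\qquad R=\eta\sum_{s=t-B}^{t}\|g(s)\| .$$

The iterates $x(t-B),\ldots,x(t+1)$ all lie in the closed ball of radius $R$ about $y$. On this ball $\nabla f$ is within $LR$ of $v$, so the mean value theorem gives

$$\frac{f(x(t))-f(x(t+1))}{\eta}\ge\langle v,g(t)\rangle-LR\,\|g(t)\|. \tag{6}$$

Every stamp $\tau=\tau_j^i(t)$ lies in $[t-B,t]$, so $z(\tau)$ is independent of the pair $(v,x(\tau))$. We can therefore apply Lemma 1 to each term of $\langle v,g(t)\rangle$, conditionally on that pair. With $w\sim\mathcal N(0,I_d)$ independent of everything else,

$$\begin{aligned}
\mathbb E\langle v,g(t)\rangle
&=\frac1n\sum_{i,j}\mathbb E\big\langle v^i,\nabla^if_j\big(x(\tau_j^i(t))+uw\big)\big\rangle\\
&\ge\mathbb E\langle v,\nabla f(y+uw)\rangle-LG\sqrt d\;\mathbb E[R]\\
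&\ge\frac56\,\mathbb E\|v\|^2-\frac32u^2L^2d-LG\sqrt d\;\mathbb E[R].
\end{aligned} \tag{7}$$

In the second line we replaced each $x(\tau_j^i(t))$ by $y$. This changes the $(i,j)$ inner product by at most $LR\|v^i\|$, and $\sum_i\|v^i\|\le\sqrt n\,\|v\|\le G\sqrt d$. The third line uses

$$|\langle v,\nabla f(y+uw)-v\rangle|\le uL\|v\|\|w\|\le\tfrac16\|v\|^2+\tfrac32u^2L^2\|w\|^2 .$$

The sum defining $R$ has $B+1\le2B$ terms, so (5) gives $(\mathbb E[R^2])^{1/2}\le6\eta BG\sqrt d$. By Cauchy–Schwarz, the two errors involving $R$ in (6) and (7) have total expectation at most

$$L\cdot6\eta BG\sqrt d\cdot\big(3G\sqrt d+G\sqrt d\big)=24\eta LG^2Bd .$$

Combining (6) and (7) therefore yields

$$\frac56\,\mathbb E\|\nabla f(x(t-B))\|^2\le\frac{\mathbb E[f(x(t))-f(x(t+1))]}{\eta}+24\eta LG^2Bd+\frac32u^2L^2d. \tag{8}$$

Sum (8) over the $N-1$ indices $t=B,\ldots,T-1$. The function values telescope. We have $f(x(T))\ge f^*$, and by (5),

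$$\mathbb E[f(x(B))]\le f(x_0)+G\,\mathbb E\|x(B)-x_0\|\le f(x_0)+3\eta BG^2\sqrt d .$$

This bounds the sum of the expected squared gradient norms at times $0,\ldots,T-B-1$. Each of the remaining $B+1\le2B$ times up to $T$ contributes at most $G^2$. Since $\frac65\cdot24\le30$, $\frac65\cdot\frac32\le2$ and $\frac65\cdot3+2\le6$, we obtain

$$\frac1N\sum_{t=0}^{T}\mathbb E\|\nabla f(x(t))\|^2\le\frac{6(f(x_0)-f^*)}{5\eta N}+30\eta LG^2Bd+2u^2L^2d+\frac{6\sqrt d\,BG^2}{N}.$$

Drop the terms with $t<B$ on the left. In the second term on the right use $B\le K$, which for $K=\bar b\sqrt n$ is Lemma 2. Substituting (3) gives (4). $\square$
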